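# Min-Cost Seed Selection at the Optimal Sampling Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-cost seed selection asks for a cheapest set of users whose expected influence reaches a threshold $\eta$. Let $M$ be the size of the network, $q$ the largest influence of one node, and $k$ the largest number of nodes that the optimal cost can buy. For general costs in the triggering model, Han et al. reach influence $(1-\alpha)\eta$ with a ratio close to $1+\ln\frac1\alpha$ in time $\tilde O(Mq/\alpha^2)$. We obtain the same guarantee in time $\tilde O\big(\frac{Mq}{\eta}(\frac k\alpha+\frac1{\alpha^2})\big)$. We also show that an additive allowance of a few seeds removes the shortfall altogether. For uniform costs and $\eta\le n/2$, this lowers their running time for exact feasibility from $\tilde O(Mq\eta^2)$ to $\tilde O(M\eta/k)$, and their ratio from $\ln\eta+O(1)$ to $\ln(\eta/k)+O(1)$. Over wide parameter ranges, both running times are optimal up to logarithmic factors among algorithms that access the model by sampling.

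## I. Introduction

A viral marketing campaign pays a few users of a social network to adopt a product and relies on their contacts to spread it. Kempe et al. [2] formalized the choice of a fixed number of such seeds as influence maximization. Reverse sampling [3], [4] made that problem scalable, and nearly linear time is now known for every number of seeds [5], [6].

An advertiser often fixes the audience instead of the budget. This gives the Min-Cost Seed Selection (MCSS) problem [7]–[11]. Han et al. [1] applied reverse sampling to it. They gave a bi-criteria algorithm for **general costs (GC)**, which may miss a fraction $\alpha$ of the threshold, and an algorithm without shortfall for **uniform costs (UC)**.

Both algorithms estimate exponentially many seed sets to the precision of the final answer. This is expensive: for $\eta=n/2$, the UC time bound can be as large as $\tilde O(mn^3)$.

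We separate the choice of seeds from the decision to stop. Choosing seeds needs only a coarse relative estimate of the influence that is still missing. Stopping needs a fine estimate, but only for a few sets. Moreover, if one more seed may be bought, the error need only be small compared with that seed's gain. We show that this accuracy can be reached at a cost linear, rather than quadratic, in the inverse error.

Our contributions hold for every triggering model.

1. Under GC, we keep the bi-criteria guarantee of [1] and divide its time bound by $\min\{\eta/(\alpha k),\eta\}$, up to logarithmic factors (Theorem 1). Here $k\le\lceil\eta\rceil$.
2. We give an algorithm that permits $\alpha=0$ for arbitrary costs, at an additive price of $O(1)$ seeds (Theorem 2). Under UC it improves the time bound of [1] by a factor of at least $\eta^2$, up to logarithmic factors.
3. We prove matching lower bounds for sampling algorithms (Theorem 3). They also show that, under GC, such algorithms cannot combine exact feasibility with a purely multiplicative, cost-independent ratio.

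Sec. II collects the tools. Secs. III and IV present the algorithms, and Sec. V the lower bounds. Sec. VI discusses related work, and Sec. VII concludes. Two proofs are deferred to the Appendix.

## II. Preliminaries

### A. Model and Problem Definition

The network is a directed graph $G=(V,E)$ with $n$ nodes, $m$ edges and positive additive costs $C$. In the triggering model [2], each node $v$ independently draws a subset $I(v)$ of its in-neighbors, and becomes active once a member of $I(v)$ is active. The *spread* $f(A)$ is the expected number of nodes activated by the seed set $A$, including $A$ itself. It is monotone and submodular. Write $f(D\mid A)=f(A\cup D)-f(A)$.

**Definition 1 (MCSS).** Given $\eta\in[1,n)$, find a set $S_{opt}$ of minimum cost with $f(S_{opt})\ge\eta$. Put $\mathrm{OPT}=C(S_{opt})$.

For $\eta<1$ the cheapest node is optimal. We use the notation
$$q=\max_v f(\{v\}),\qquad k=\max\{|A|:C(A)\le \mathrm{OPT}\},\qquad \zeta=1-\eta/n,\qquad \eta'=(1-\alpha)\eta .$$
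Any $\lceil\eta\rceil$ nodes are feasible, so $\eta/q\le|S_{opt}|\le k\le\lceil\eta\rceil$. Under UC, $k=|S_{opt}|$.

A sample of $I(v)$ is charged time $w(v)=1+\mathrm{indeg}(v)$, and $M=w(V)=n+m$. Arithmetic operations and random draws take unit time. The notation $\tilde O(T)$ hides factors polylogarithmic in $T$, $n$ and $1/\delta$, where $\delta\in(0,1)$ is the failure probability. Finally, $\ln^+x=\max\{0,\ln x\}$.

### B. RR-Set Sampling

A *reverse search* is a breadth-first search from a uniformly random root, in which expanding $v$ means sampling $I(v)$. The set $R$ of nodes it reaches is an *RR-set*, and the search takes time $O(w(R))$.

**Fact 1 ([3], [4]).** For every $A\subseteq V$, $f(A)=n\,\mathbb P\{R\cap A\ne\emptyset\}$.

It follows that
$$f(D\mid A)=n\,\mathbb P\{R\cap A=\emptyset,\ R\cap D\neq\emptyset\},\tag{1}$$
$$\mathbb E[w(R);\,R\cap A=\emptyset]=\frac{M\bar\Delta(A)}n,\quad\text{where }\ \bar\Delta(A)=\sum_v\frac{w(v)}M f(v\mid A).\tag{2}$$
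In particular, $\mathbb E\,w(R)\le Mq/n$. For a sample of RR-sets, let $\hat f(A)$ be $n$ times the fraction that meet $A$. This function is also monotone and submodular.

**Fact 2 (Bernstein's inequality [18]).** Let $\bar Y$ be the average of $N$ independent copies of $Y$, where $\mathbb EY=\mu$, $\mathrm{Var}\,Y\le\sigma^2$ and $|Y-\mu|\le b$. With probability at least $1-2e^{-t}$,
$$|\bar Y-\mu|\le\sqrt{2\sigma^2t/N}+2bt/(3N).$$

Suppose that $Y\in\{0,n\}$, $\xi\le\frac12$ and $N\ge nt/(\xi^2\tau)$. Taking $\sigma^2=n\mu$ gives, with the same probability,
$$|\bar Y-\mu|\le\xi\sqrt{2\mu\tau}+\tfrac23\xi^2\tau\le\xi(\mu+\tau).\tag{3}$$

### C. The Greedy Algorithm on a Coarse Sample

Fix $\gamma\in(0,\frac1{20}]$ and $L\ge\ln(n+1)$.

**Definition 2.** A sample is *$(s,\tau)$-accurate* if
$$|\hat f(D\mid A)-f(D\mid A)|\le\gamma\,(f(D\mid A)+\tau)$$
whenever $|A|\le s$ and either $|D|\le s$ or $D=V$.

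**Lemma 1.** A sample of $N(s,\tau)=\lceil 3nsL/(\gamma^2\tau)\rceil$ RR-sets is $(s,\tau)$-accurate with probability at least $1-4e^{-L}$.

*Proof.* Apply (1) and (3), with $t=3sL$, to each of at most $2(n+1)^{2s}$ pairs. ∎

A *greedy chain* $A_0\subset A_1\subset\cdots$ adds at step $i$ a candidate $u_i\notin A_{i-1}$ that maximizes the density $\hat f(u_i\mid A_{i-1})/C(u_i)$. We call the sets $A_i$ its *prefixes*. Suppose that the sample is accurate, that $|A_{i-1}|\le s$, and that $D$ is a set of candidates covered by Definition 2. Submodularity of $\hat f$ then gives
$$\frac{\hat f(u_i\mid A_{i-1})}{C(u_i)}\ge\frac{\hat f(D\mid A_{i-1})}{C(D)}\ge\frac{(1-\gamma)(f(D)-f(A_{i-1}))-\gamma\tau}{C(D)}.\tag{4}$$

The next lemma shows that the additive error $\gamma\tau$ does not accumulate along the chain.

**Lemma 2.** Let the sample be $(s,\tau)$-accurate, and let $|A_j|\le s$ and $f(A_j)\le z$. Let $\phi$ be positive and nonincreasing on $[0,z]$. If every step $i\le j$ has density at least $\phi(f(A_{i-1}))$, then
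$$C(A_j\setminus A_0)\le(1+\gamma)\int_0^z\frac{dx}{\phi(x)}+\frac{\gamma\tau}{\phi(z)}.$$

*Proof.* Put $p_0=0$ and $p_i=1/\phi(f(A_{i-1}))$. This sequence is nondecreasing. Summing by parts, applying Definition 2, and summing by parts again gives
$$\begin{aligned}
C(A_j\setminus A_0)&\le\sum_{i=1}^j p_i\hat f(u_i\mid A_{i-1})=\sum_{i=1}^j(p_i-p_{i-1})\hat f(A_j\mid A_{i-1})\\
&\le(1+\gamma)\sum_{i=1}^j p_i f(u_i\mid A_{i-1})+\gamma\tau p_j .
\end{aligned}$$
Finally, $p_i\le1/\phi(x)$ for all $x\in[f(A_{i-1}),z]$. ∎

## III. A Bi-Criteria Approximation Algorithm

### A. The TSGC Algorithm

The Two-Sample algorithm for General Costs (TSGC) builds chains on one sample and stops them with another. It guesses $k$ by doubling. It also searches for a price ceiling, so that the last seed is not too expensive.

Given $\alpha\in(0,1)$ and $\epsilon\in(0,1]$, set
$$\rho_0=\epsilon+\ln\tfrac1\alpha,\qquad\gamma=\frac{\epsilon}{20(1+\ln\frac1\alpha)},\qquad\tau=\alpha\eta,\qquad L=\ln\frac{24n^3}\delta .$$
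Order the nodes as $v_1,\dots,v_n$, with costs $c_1\le\dots\le c_n$. Put $c_i=\infty$ for $i>n$, and $P_K=c_1+\dots+c_{K+1}$. Then $K\ge k$ if and only if $\mathrm{OPT}<P_K$.

**Algorithm 1: TSGC.** For $K=1,2,4,\dots$, run the following stage with fresh samples.

1. Let $s=\lceil(1+\rho_0)(K+1)\rceil$. Draw a sample $\mathcal R$ of $N(s,\tau)$ RR-sets and a sample $\mathcal U$ of $\lceil16nL/(\gamma^2\alpha^2\eta)\rceil$ RR-sets. A set *passes* if its estimate on $\mathcal U$ is at least $\eta'+\gamma\tau/2$.
2. To evaluate an index $j\ge1$, run the greedy chain on $\mathcal R$ from $\emptyset$, with candidates $v_1,\dots,v_j$, for $\min\{s,j\}$ steps. Let $S_j$ be its first passing prefix, and let $H_j$ be the cost of $S_j$ without its last node. Call $j$ *good* if $S_j$ exists and $H_j\le\rho_0c_{j+1}$. The index $0$ is not good.
3. If $n$ is good, use bisection to find a good $j$ such that $j-1$ is not good. Return $S_j$ if $C(S_j)\le(1+\rho_0)P_K$.

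The bisection needs no monotonicity, because it keeps one endpoint of each kind.

**Theorem 1.** With probability at least $1-\delta$, TSGC returns a set $S$ with
$$f(S)\ge(1-\alpha)\eta\qquad\text{and}\qquad C(S)\le\big(1+\epsilon+\ln\tfrac1\alpha\big)\mathrm{OPT}.$$
Its expected running time is $\tilde O\big(\epsilon^{-2}\frac{Mq}{\eta}\big(\frac k\alpha+\frac1{\alpha^2}\big)\big)$.

*Proof.* Put $z=\eta'+\gamma\tau=\eta-(1-\gamma)\tau$. Given $\mathcal R$, the $n$ possible chains have at most $n^2$ nonempty prefixes. Apply (3) to these sets on $\mathcal U$, with $\xi=\gamma\alpha/4$ and with $\eta$ in place of $\tau$. Together with Lemma 1, this shows that a stage has the following properties, except with probability $6n^2e^{-L}=\delta/(4n)$:

- $\mathcal R$ is $(s,\tau)$-accurate;
- every passing prefix has spread at least $\eta'$;
- every prefix of spread at least $z$ passes.

Assume these properties up to and including the first stage with $K\ge k$. There are at most $n$ such stages. A set returned while $K<k$ costs at most $(1+\rho_0)P_K\le(1+\rho_0)\mathrm{OPT}$, as required.

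Now let $K\ge k$, and let $j^*$ be the largest index in $S_{opt}$. We claim that $S_j$ exists and $H_j\le\rho_0\mathrm{OPT}$ for every $j\ge j^*$.

For $x\le z$ we have $\tau\le2(\eta-x)$. So (4), with $D=S_{opt}$, lets us apply Lemma 2 with $\phi(x)=(1-3\gamma)(\eta-x)/\mathrm{OPT}$. Every prefix $A$ with $f(A)<z$ therefore satisfies
$$\frac{C(A)}{\mathrm{OPT}}\le\frac{1+\gamma}{1-3\gamma}\Big(\ln\frac1{(1-\gamma)\alpha}+\frac\gamma{1-\gamma}\Big)\le(1+5\gamma)\Big(\ln\frac1\alpha+3\gamma\Big)\le\rho_0 .$$
The last prefix either contains $S_{opt}$ or has $s$ nodes. In the second case it costs at least $sP_K/(K+1)>\rho_0\mathrm{OPT}$. In both cases its spread is at least $z$, so $S_j$ exists. The predecessor of $S_j$ does not pass, so its spread is below $z$. This proves the claim.

In particular, $n$ is good. Let $j$ be the index found by bisection.

- If $j<j^*$, then $H_j\le\rho_0c_{j^*}\le\rho_0\mathrm{OPT}$. Otherwise the claim gives the same bound.
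- If $j\le j^*$, then $c_j\le\mathrm{OPT}$. Otherwise $S_{j-1}$ exists but $j-1$ is not good, so $\rho_0c_j<H_{j-1}\le\rho_0\mathrm{OPT}$.

Hence $C(S_j)\le H_j+c_j\le(1+\rho_0)\mathrm{OPT}$, and the stage returns $S_j$.

By (2), the samples of a stage have expected total weight at most $(|\mathcal R|+|\mathcal U|)Mq/n$. With inverted lists and a heap, each of the $O(\log n)$ evaluations takes time nearly linear in $n$ plus that weight. So the stage takes expected time $\tilde O\big(M+\epsilon^{-2}\frac{Mq}\eta(\frac K\alpha+\frac1{\alpha^2})\big)$, and this bound at most doubles with $K$. Every stage with $K\ge k$ returns with probability at least $3/4$. Summing over the stages and using $kq\ge\eta$ completes the proof. ∎

### B. Theoretical Comparisons

**Fact 3 ([1, Theorems 1 and 2]).** For $\sigma_1,\sigma_2>0$ with $\sigma_1+\sigma_2<\alpha$, the BCGC algorithm reaches spread $(1-\alpha)\eta$ with ratio $1+\ln\frac{1-\sigma_1}{\alpha-\sigma_1-\sigma_2}$, with probability $1-\delta$. For $\sigma_1,\sigma_2=\Theta(\alpha)$, its expected time is $O\big(\frac{mq}{\alpha^2}\ln\frac n{(1-\alpha)\delta\eta}\big)$.

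Both ratios approach $1+\ln\frac1\alpha$. When there are no isolated nodes, our time bound is that of Fact 3 multiplied by $(\alpha k+1)/\eta$, up to logarithmic factors. For example, let $\eta=n/2$ and $q,k=\Theta(\sqrt n)$. The bound falls from $\tilde O(m\sqrt n)$ to $\tilde O(m)$ for constant $\alpha$, and from $\tilde O(mn^{3/2})$ to $\tilde O(m\sqrt n)$ for $\alpha=n^{-1/2}$.

## IV. An Approximation Algorithm without Shortfall

Every set of spread below $\eta$ has a node whose marginal gain exceeds $\zeta$, because $\sum_vf(v\mid A)\ge n-f(A)$ (cf. [8], [1]). A small shortfall can therefore be repaired with extra seeds. However, taking $\alpha\approx1/\eta$ in Theorem 1 makes the term $\alpha^{-2}$ large. We first remove this quadratic dependence.

### A. Randomly Truncated Searches

If all marginal gains at $A$ are small, then by (2) the RR-sets that miss $A$ have little weight in total. So we abandon long searches at random, count them as hits, and correct the bias with the searches that finish.

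**Algorithm 2: EST$(A,\Delta)$.** Let $W_0=\max\{1,M\Delta/\eta\}$. Return the average of $N'=\lceil32nML/(\gamma^2\Delta W_0)\rceil$ independent values $Y$, each obtained as follows.

1. Draw $U$ uniformly from $(0,1]$.
2. Run a reverse search. Abandon it when it meets $A$, or when the next expansion would raise the expanded weight above $W_0/U$.
3. If the search was abandoned, set $Y=n$. Otherwise set $Y=n(1-r)$, where $r=\max\{1,w(R)/W_0\}$.

**Lemma 3.** Suppose that $f(A)\le3\eta$, $\Delta>0$ and $\bar\Delta(A)\le\Delta\le3\eta$. With probability at least $1-2e^{-L}$, EST returns $f(A)\pm\gamma\Delta$. Its expected time is $O\big(\gamma^{-2}L\frac{M\eta}\Delta\log M\big)$.

*Proof.* Condition on the complete RR-set $R$. If $R$ meets $A$, then $Y=n$. Otherwise the search finishes with probability $1/r$, so
$$\mathbb E[Y\mid R]=0,\qquad\mathbb E[Y^2\mid R]=n^2(r-1)\le n^2w(R)/W_0 .$$
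Thus $\mathbb EY=f(A)$.

If $W_0=M\Delta/\eta$, then (2) gives $\mathbb EY^2\le nf(A)+nM\Delta/W_0\le4nM\Delta/W_0$. If $W_0=1$, then
$$\mathrm{Var}\,Y\le\mathbb E(n-Y)^2=n^2\,\mathbb E[w(R);R\cap A=\emptyset]\le nM\Delta .$$
In both cases $\mathrm{Var}\,Y\le4nM\Delta/W_0$. Since $W_0\le3M$, the values of $Y$ lie in an interval of length $3nM/W_0$. Fact 2 now bounds the error by $\gamma\Delta/2+\gamma^2\Delta/16\le\gamma\Delta$.

Sets that miss $A$ contribute at most $M\Delta/n\le\eta W_0/n$ to the expected cost of a trial. A set meets $A$ with probability at most $3\eta/n$. In that case the expected cost is at most
$$1+\mathbb E\min\{M,W_0/U\}\le W_0(2+\ln M).$$
A trial therefore has expected cost $O(\eta W_0\log M/n)$. Multiplying by $N'$ gives the time bound. ∎

### B. The RTSS Algorithm

We now describe Randomly Truncated Seed Selection (RTSS). Let $c_{\max}$ and $c_{\min}$ be the largest and smallest node costs. For $\alpha\in[0,1)$, with $1/0=\infty$, define
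$$\kappa=\frac{c_{\max}}{c_{\min}},\qquad h=\max\Big\{1,\frac{\mathrm{OPT}}{c_{\max}}\Big\},\qquad\Lambda=\min\Big\{\frac1\alpha,\frac\eta{\zeta h}\Big\}.$$
Then $h\le\lceil\eta\rceil$ and $\Lambda\ge\frac12$. The algorithm does not know $h$, and guesses it by halving.

Scale the costs so that $c_{\max}=1$. For $\epsilon\in(0,1]$ and a sufficiently large absolute constant $c_0$, set
$$\lambda=4+\ln\min\Big\{\frac1\alpha,\frac\eta\zeta\Big\},\quad\gamma=\frac\epsilon{25\lambda},\quad L=c_0\Big(\lambda+\ln\frac n{\epsilon\delta}\Big),\quad N_0=\Big\lceil\frac{25nL}\eta\Big\rceil .$$
Apply (3) with $\xi=\frac15$ to a fixed set $A$ and a sample of $N_0$ RR-sets. Except with probability $2e^{-L}$,
$$\hat f(A)\ge2\eta\ \Rightarrow\ f(A)\ge\eta,\qquad\qquad\hat f(A)<2\eta\ \Rightarrow\ f(A)\le3\eta.\tag{5}$$

**Algorithm 3: RTSS.**

1. Draw up to $N_0$ RR-sets. As soon as a node $v$ lies in at least $2\eta N_0/n$ of them, return $\{v\}$.
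2. Let $g$ be the least power of two with $g\ge\lceil\eta\rceil$.
3. Run STAGE$(g)$. If $g>1$ and the stage outputs a set of cost at most $\lambda g$, halve $g$ and repeat this step. Otherwise return the cheapest output of any stage.

**Function STAGE$(g)$.**

1. Set $\tau=\max\{\alpha\eta,\zeta g\}$, $s=\lceil\min\{2\eta,\kappa\lambda g\}\rceil$, $N=N(s,\tau)$, $b=\lfloor\gamma g\rfloor$ and $W=\min\{M,ML/b\}$.
2. Form a set $B$ from $b$ independent draws, each equal to $v$ with probability $w(v)/M$.
3. Run $N$ reverse searches, stopping each before it expands a node of $B$. Charge each search its expanded weight, or $1$ if it expands nothing. If the total exceeds $26NW\eta/n$, end the stage and output $B$.
4. Run the greedy chain from $A_0=B$, with candidates $V$, until it has $\min\{s,n\}$ nodes.
5. If TEST rejects the last prefix, output nothing. Otherwise use bisection to find an accepted $A_i$ such that $i=0$ or $A_{i-1}$ is rejected. Output $A_i\cup\{u\}$, where $u$ is the node chosen in TEST$(A_i)$.

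**Function TEST$(A)$.**

1. Choose $u\in V$ maximizing $\hat f(u\mid A)$ on the stage's sample, and let $y$ be this maximum.
2. Draw $N_0$ fresh RR-sets. Accept if their estimate of $f(A)$ is at least $2\eta$.
3. Otherwise compute $F=\mathrm{EST}(A,\min\{3\eta,2y+\tau\})$. Accept if and only if $F+y/4\ge\eta'+2\gamma\tau$.

In the analysis, we imagine that all $N_0$ sets of Step 1 of RTSS are drawn and that all $N$ searches of a stage are completed. The stopped searches already determine $\hat f(\cdot\mid A)$ for every $A\supseteq B$. Note that $g,\tau\le4\eta$, $|B|\le s$ and $\gamma\le\frac1{100}$.

The first lemma says that exhausting the sampling allowance certifies feasibility.

**Lemma 4.** Suppose that $q\le3\eta$. The probability that a stage ends in Step 3 with $f(B)<\eta$ is at most $(N+2)e^{-L}$.

Call a run *regular* if all of the following hold:

- (5) holds for every singleton in Step 1 of RTSS, and in every call of TEST;
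- the sample of every stage is $(s,\tau)$-accurate;
- the event of Lemma 4 never occurs;
- every call of EST that meets the hypotheses of Lemma 3 has error at most $\gamma\Delta$.

A regular run either returns a feasible singleton in Step 1 or has $q\le3\eta$. The next lemma shows that the extra node $u$ pays for the estimation error.

**Lemma 5.** In a regular run, if TEST accepts $A$, then $f(A\cup\{u\})\ge\eta'$. If $f(A)\ge\eta'+3\gamma\tau$, then TEST accepts $A$.

*Proof.* An acceptance in Step 2 is correct by (5). Otherwise $f(A)\le3\eta$. Accuracy of the sample gives
$$\max_vf(v\mid A)\le\frac{y+\gamma\tau}{1-\gamma}\le2y+\tau,\qquad f(u\mid A)\ge\frac{y-\gamma\tau}{1+\gamma}\ge\frac y2-\gamma\tau .$$
Since also $q\le3\eta$, Lemma 3 applies, and $|F-f(A)|\le\gamma(2y+\tau)\le y/4+\gamma\tau$. Hence
$$f(A\cup\{u\})\ge F+y/4-2\gamma\tau\qquad\text{and}\qquad F+y/4\ge f(A)-\gamma\tau .$$
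These inequalities give the two statements. ∎

**Lemma 6.** Consider a stage of a regular run with $g\ge h$. Put $h'=\max\{h,g/2\}$ and $\tau'=\max\{\alpha\eta,\zeta h'\}$. The stage outputs a set of cost at most
$$\mathrm{OPT}\ln^+(\eta/\tau')+(1+\epsilon)h'+2\ \le\ \lambda g .$$

Lemmas 4 and 6 are proved in the Appendix.

**Theorem 2.** Let $\alpha\in[0,1)$. With probability at least $1-\delta$, RTSS stops within time $\tilde O(\epsilon^{-3}M\Lambda\min\{\kappa,\eta\})$ and returns a set $S$ with $f(S)\ge(1-\alpha)\eta$ and
$$C(S)\le\mathrm{OPT}\,\ln^+\Lambda+(1+\epsilon)\max\{\mathrm{OPT},c_{\max}\}+2c_{\max}.$$
In particular, under UC with $\alpha=0$, it takes time $\tilde O\big(\epsilon^{-3}\frac{M\eta}{\zeta k}\big)$, and
$$f(S)\ge\eta,\qquad|S|\le\Big(1+\epsilon+\ln^+\frac\eta{\zeta k}\Big)k+2 .$$

*Proof.* There are $O(\log n)$ stages, each with $O(\log n)$ tests, and $N\le10ne^\lambda L/\gamma^2$. For large $c_0$, the run is therefore regular with probability at least $1-\delta/2$. Assume that it is.

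A singleton returned in Step 1 satisfies the theorem. Otherwise, by regularity and Lemma 5, every output of a stage has spread at least $\eta'$. By Lemma 6, the algorithm reaches the stage with $h\le g<2h$. There $h'=h$ and $\eta/\tau'=\Lambda$, which gives the cost bound.

We next show that every executed stage satisfies
$$\eta/\tau\le(2\lambda+2)\Lambda.\tag{6}$$
This is clear for the first stage, since $g\ge h$ there. Any later stage follows one that output a set of spread at least $\eta'$ and cost at most $2\lambda g$. Adding at most $\lceil\alpha\eta/\zeta\rceil$ nodes raises the spread of that set to $\eta$. Thus $h\le2\lambda g+1+\alpha\eta/\zeta$. It follows that $\max\{\alpha\eta,\zeta h\}\le(2\lambda+2)\tau$, which is (6).

It remains to add up the running time.

- Step 1 of RTSS expands each node $O(L)$ times, so it costs $O(ML)$.
- In a stage, $W\le2ML/(\gamma g)$ and $s/g\le3\min\{\eta,\kappa\lambda\}$. Sampling therefore costs
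$$O(M+NW\eta/n)=\tilde O\big(\epsilon^{-3}M(\eta/\tau)\min\{\kappa,\eta\}\big).$$
The greedy chain and the choices of $u$ add only logarithmic factors.
- Steps 2 and 3 of TEST take expected time $\tilde O(\epsilon^{-2}M\eta/\tau)$. This follows from (2) and Lemma 3, because $q\le3\eta$ and $\Delta\ge3\tau/4$. The time of each step is a sum of independent terms of size $O(M)$. By the Chernoff bound, it is at most twice its mean plus $O(ML)$, except with probability $e^{-L}$.

These last exceptions have total probability at most $\delta/2$. Applying (6) finishes the proof. ∎

### C. Theoretical Comparisons

**Fact 4 ([1, Theorems 5 and 6]).** Under UC, with probability $1-\delta$, the AAUC algorithm returns $S$ with $f(S)\ge\eta$ and $|S|\le\lceil\ln(\eta/\zeta)\rceil k+2$. Its expected time is $O\big(\frac{mq\eta^2}{\zeta^2}\ln\frac n{\delta\eta}\big)$.

Up to logarithmic factors, Theorem 2 divides this time by $qk\eta/\zeta\ge\eta^2$. Its size bound is no larger once $k\ge4$ and $\epsilon\le\frac13$. For $\eta\le n/2$, it gives exact feasibility with ratio $\ln q+O(1)$ in time $\tilde O(Mq)$.

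Theorem 2 also strengthens Fact 3 when $\kappa$ is bounded. In that case it gives ratio $\ln\frac1\alpha+O(1)$ in time $\tilde O(M/\alpha)$, with no dependence on $q$.

## V. Lower Bounds

A *sampling algorithm* knows $G$, $C$ and $\eta$, and learns the triggering distributions only by drawing sets $I(v)$ at cost $w(v)$. The algorithms of [1] and of this paper are of this kind. Fix $\alpha$ and $\rho\ge1$. A set is *valid* if it has spread at least $(1-\alpha)\eta$ and cost at most $\rho\,\mathrm{OPT}$. An algorithm *solves* an instance in time $T$ if it outputs a valid set within time $T$ with probability at least $0.9$.

**Theorem 3.** Let $j\ge40$ be an integer. In each case below, and for every sufficiently large $M_0$, there is a family of independent cascade instances with $m=O(n)$, $M=\Theta(M_0)$, $\eta\le n/2$ and $k=\Theta(j)$. Any sampling algorithm that solves all of them in time $T$ satisfies the stated bound.

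(a) *General costs.* For any $\eta$, integer $q\ge2$ and $\alpha\le\frac1{16}$ with $4\eta/q\le j\le\alpha\eta/\rho$,
$$T=\Omega\Big(\frac{Mq}\eta\Big(\frac k\alpha+\frac1{\alpha^2}\Big)\Big).$$

(b) *Uniform costs.* For any $0\le\alpha\le\frac1{256\rho}$ and $\eta=1+\lceil30\rho\rceil ja$ with an integer $a\ge24\rho$,
$$T=\Omega\Big(\frac M{\rho^2}\min\Big\{\frac1\alpha,\frac\eta k\Big\}\Big).$$

*Proof.* Every instance contains $r$ gadgets. Gadget $i$ has a hub with $a-1$ private out-neighbors and $\ell$ private in-neighbors, all joined to it by edges of probability $1$. The hub also has an *entry edge* from a node $x_i$. Only the probabilities of the entry edges are unknown. We take $\ell=\lceil M_0/r\rceil$, so that $M=\Theta(r\ell)$. In time $T$, an algorithm makes at most $Q=T/\ell$ observations of entry edges.

*A search bound.* Let $r=\lceil30\rho\rceil j$, and *plant* each gadget independently with probability $\pi=j/r$. Suppose that an observation of a planted gadget shows a signal with probability $p$, and that other gadgets never show one. By Chebyshev's inequality, the number $J$ of planted gadgets lies in $[j/2,2j]$ with probability at least $0.9$. These outcomes form the family.

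Suppose also that every valid set names at most $3\rho j$ gadgets, of which at least $j/4$ are planted. Stop the algorithm at time $T$, and discard any output that names more than $3\rho j$ gadgets.

Given the history, a gadget with no signal so far is planted with probability at most $\pi$. So at most $\pi pQ$ gadgets show a signal in expectation, and at most $\pi(pQ+3\rho j)$ planted gadgets are named in expectation. This number must be at least $0.81j/4$. Since $3\rho\pi\le0.1$, we get $Q\ge0.1r/p$, and hence
$$T=\Omega(M/p).\tag{7}$$

*Part (a), first term.* Let $a=q-1$, so that $ja\ge2\eta$. The nodes $x_i$ are distinct and cost $1$. Add $j$ disjoint stars whose centers cost $1$ and have spread $(1-8\alpha)\eta/j\in[1,a]$ each. All other nodes cost $3\rho j$. Planted entry edges have probability $p=16\alpha\eta/(ja)\le\frac12$, and the others have probability $0$. The signal is a live entry edge, and a set names gadget $i$ if it contains $x_i$.

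The centers and $\lceil j/2\rceil$ planted nodes $x_i$ reach spread $\eta$, so $\mathrm{OPT}\le2j$. A valid set thus consists of at most $2\rho j\le2\alpha\eta$ nodes of cost $1$. If it names $Z$ planted gadgets, then
$$(1-\alpha)\eta\le(1-8\alpha)\eta+2\alpha\eta+16\alpha\eta Z/j .$$
So $Z\ge j/4$. In particular $k=\Theta(j)$, and (7) gives $T=\Omega(Mqk/(\alpha\eta))$.

*Part (a), second term.* Keep $a$ and the costs, take $r=j$, and omit the stars. Let $X=\{x_1,\dots,x_j\}$. We use two instances.

- In the first, every entry edge has probability $p=(\eta-j)/(ja)\le\frac12$. Then $f(X)=\eta$ and $\mathrm{OPT}=j$, so every valid set lies inside $X$.
- In the second, every entry edge has probability $(1-3\alpha)p$. Then $f(X)=\eta-3\alpha(\eta-j)<(1-\alpha)\eta$, so no valid set lies inside $X$.

The $j$ hubs form a feasible set, so $j\le k\le2j$ in both instances. One observation contributes at most $(3\alpha p)^2/(p(1-p))\le18\alpha^2p$ to the relative entropy of the second transcript with respect to the first. The two transcripts have total variation distance at least $0.8$. Pinsker's inequality gives $Q=\Omega(1/(\alpha^2p))$, and hence $T=\Omega(Mq/(\eta\alpha^2))$. The union of the two families proves (a).

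*Part (b).* Let $r=\lceil30\rho\rceil j$, and let all $x_i$ be one node $x$, so that $\eta=1+ra$. Planted entry edges have probability $1-p$, and the others have probability $1$, where
$$p=\frac{4(3\rho j+\alpha\eta)}{ja}.$$
The hypotheses and $\eta\le32\rho ja$ give $p\le1$. The signal is a failed entry edge. A set names a gadget if it contains its hub or one of the hub's private in-neighbors.

The node $x$ and the planted hubs form a feasible set, so $\mathrm{OPT}\le3j$. A valid set that names $Z$ planted gadgets satisfies
$$(1-\alpha)\eta\le\eta+3\rho j-(J-Z)pa .$$
Thus $Z\ge J-j/4\ge j/4$, and $k=\Theta(j)$. Since $ja=\Theta(\eta/\rho)$, (7) gives the bound. ∎

**Remark.** The two-instance argument uses only $4\eta/q\le j\le\eta/2$, and its first instance does not depend on $\alpha$. Suppose that a sampling algorithm achieved $f(S)\ge\eta$ and $C(S)\le\rho\,\mathrm{OPT}$ for all costs, with probability above $0.9$. Its time on that fixed instance would be $\Omega(\alpha^{-2})$ for every small $\alpha>0$, which is impossible. So the guarantee of Theorem 2 must depend on the node costs in some way.

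## VI. Related Work

The greedy analysis of submodular cover goes back to Wolsey [19], and Goyal et al. [7] gave its bi-criteria form for MCSS. Noisy evaluations were studied in [8]–[10]. The closest work is [1], with which we compared above.

Feng et al. [11] also avoid a shortfall under general costs, with a ratio that involves the optimal cost. We know that paper only from its abstract and make no term-by-term comparison. We do not claim priority for exact feasibility as such.

The nearly linear algorithms of Seddighin [5] and Zhang [6] concern the ratio $1-1/e-\epsilon$ for a given number of equally priced seeds, rather than meeting a threshold. Theorem 3(a) shows that sampling cannot give nearly linear time for MCSS with general costs.

Several of our tools come from earlier work.

- Bounds of the form (3) are standard in learning theory [13], and related element sampling is used for set cover [14].
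- The largest affordable cardinality is used to set sample sizes in [12].
- Stopping reverse searches at preselected seeds is due to Guo et al. [15]. Drawing those seeds in proportion to $w$ is due to Zhang [6]. Capped searches appear in [5] and [6].
- Step 1 of RTSS follows the counting rule of [17].
- Reweighted random truncation is the classical Russian roulette method; see [16].

Our contribution is to tie the variance of this truncation to marginal gains (Lemmas 3 and 5), to derive the resulting time bounds, and to prove that they are tight.

## VII. Conclusion

Separating selection from stopping improves both main running times of [1] by polynomial factors. In the ranges of Theorem 3, the new bounds are optimal for sampling algorithms up to logarithmic factors.

We have not shown that Theorem 1 is tight when $k$ is much larger than $\alpha\eta$, or that the dependence on $\kappa$ in Theorem 2 is tight. The lower bounds do not cover algorithms that read explicit edge probabilities. Our results are theoretical, and the constants have not been tuned for implementation.

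## Appendix

**Proof of Lemma 4.** We exclude three events.

(i) *Some search is charged more than $W$.* Since $W\ge1$, this requires expanded weight above $W$, which is impossible when $W=M$. Otherwise fix a complete search, and take its shortest initial segment of weight above $W$, if there is one. The set $B$ misses this segment with probability at most $(1-W/M)^b\le e^{-L}$. If $B$ meets it, the expanded weight is at most $W$. So (i) has probability at most $Ne^{-L}$.

(ii) *$f(B)<\eta$ and $\bar\Delta(B)>12\eta W/M$.* This is impossible when $W=M$, because $q\le3\eta$. Otherwise let $B_i$ consist of the first $i$ draws, and put
$$X_i=\frac{f(B_i)-f(B_{i-1})}{3\eta}\in[0,1].$$
Given the earlier draws, $X_i$ has mean $\mu_i=\bar\Delta(B_{i-1})/(3\eta)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_i(\mu_i/2-X_i)\Big)\le1 .$$
On event (ii), submodularity gives $\mu_i\ge\bar\Delta(B)/(3\eta)>4L/b$ for every $i$. The exponent then exceeds $2L-\frac13\ge L$. So (ii) has probability at most $e^{-L}$.

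(iii) *The total charge is too large although $B$ is well behaved.* Fix $B$ with $f(B)<\eta$ and $\bar\Delta(B)\le12\eta W/M$. Give an RR-set the value $W$ if it meets $B$, and $\min\{W,w(R)\}$ otherwise. The $N$ values are independent and lie in $[0,W]$. By (2), each has mean at most $13W\eta/n$. Since $N\eta/n\ge L$, the Chernoff bound shows that their sum exceeds $26NW\eta/n$ with probability at most $e^{-L}$.

Outside event (i), these values dominate the charges. A union bound proves the lemma. ∎

**Proof of Lemma 6.** We have $\max\{1,\mathrm{OPT}\}\le h'\le\min\{g,n\}$, $\tau\le2\tau'$, $C(B)\le2\gamma h'$ and $\ln^+(\eta/\tau')\le\lambda-4$. Put
$$\Gamma=\mathrm{OPT}\ln^+(\eta/\tau')+(1+\epsilon)h' .$$
Then $\Gamma+2\le\lambda g$. If the stage outputs $B$ in Step 3, we are done, so assume that it builds the chain. Note that $|S_{opt}|\le\min\{\lceil\eta\rceil,\kappa h\}\le s$.

Let $z=\eta'+3\gamma\tau$, so that $\eta-\tau'<z\le\eta+6\gamma\tau'$. On $[0,z]$ define the nonincreasing function
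$$\phi(x)=(1-9\gamma)\cdot\begin{cases}(\eta-x)/\mathrm{OPT},&x\le\eta-\tau',\\ \tau'/h',&x>\eta-\tau'.\end{cases}$$
We check that a greedy step from spread $x\le z$ has density at least $\phi(x)$. The last two cases use $(1-\gamma)(1-6\gamma)-2\gamma\ge1-9\gamma$.

- If $x\le\eta-\tau'$, then $\tau\le2(\eta-x)$. Apply (4) with $D=S_{opt}$.
- If $x>\eta-\tau'$ and $\tau'=\alpha\eta$, then $\eta-x\ge(1-6\gamma)\tau'$. Apply (4) with $D=S_{opt}$, and use $\mathrm{OPT}\le h'$.
- If $x>\eta-\tau'$ and $\tau'=\zeta h'$, then $\tau\le2\zeta n$ and $n-x\ge(1-6\gamma)\zeta n$. Apply (4) with $D=V$, and use $C(V)\le n$.

Taking $x=z$ in the last two cases also shows that $z\le n$. Moreover, $z\le2\eta$ because $\tau\le4\eta$.

By Lemma 2, every prefix $A$ with $f(A)<z$ satisfies
$$C(A)\le2\gamma h'+\frac{1+\gamma}{1-9\gamma}\Big(\mathrm{OPT}\ln^+\frac\eta{\tau'}+(1+8\gamma)h'\Big).$$
The fraction is at most $1+11\gamma$, and the bracket is at most $(\lambda-2)h'$. Hence
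$$C(A)\le\mathrm{OPT}\ln^+(\eta/\tau')+(1+11\gamma\lambda)h'\le\Gamma .$$

The last prefix is $V$, or has at least $2\eta$ nodes, or has at least $\kappa\lambda g$ nodes and so costs at least $\lambda g>\Gamma$. In each case its spread is at least $z$, and TEST accepts it by Lemma 5.

Let $A_i$ be the prefix found by bisection. If $i=0$, the output costs at most $C(B)+1\le\Gamma+2$. Otherwise $A_{i-1}$ was rejected, so it has spread below $z$ and cost at most $\Gamma$. The output has at most two more nodes, each of cost at most $1$. ∎
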